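# When is local polynomial regression optimal for functional data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent Gaussian curves with covariance $\rho$ and mean $m$ in a Hölder ball, recorded on a common grid with mesh of order $1/N$. We ask whether local polynomial smoothing of the average curve estimates $m^{(\nu)}$, away from the boundary, as well as the best estimator that knows $\rho$.

For stationary errors on an equidistant grid, with a bounded noise-to-signal ratio, it does so in pointwise and uniform loss, provided that the kernel is band-limited. This holds up to a constant free of $\rho$, $n$ and $N$, and up to the interpolation error when $\nu=0$. No regularity of $\rho$ is needed. Given the Hölder ball, three curves suffice to select the bandwidth.

For nonstationary covariances with a kink on the diagonal, the answer depends on their smoothness $\beta\in(1,2]$ off the diagonal. For the derivatives of a mean of smoothness at least two, the local polynomial rate is minimax if $\beta=2$. For every $\beta<2$ there is a covariance under which it is beaten by a power of $n$ on fine grids. In the presence of measurement noise we find the smallest possible pointwise minimax rate. We also find the exact order of the grid size at which optimality is lost, in pointwise and in integrated loss.

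## 1. Introduction

Local polynomial fitting is a standard tool for estimating a regression function and its derivatives. One of its main justifications is a minimax theorem: under independent errors, no other method improves on it by more than a constant factor. See Fan (1993), Fan and Gijbels (1996) and Tsybakov (2009).

Under correlated errors this is no longer clear, because distant observations may help to predict the noise near the point of interest. The issue has been debated for clustered data (Lin and Carroll, 2000; Welsh, Lin and Carroll, 2002) and, as the screening effect, in kriging (Stein, 2011). Minimax rates are known for particular correlation structures, mainly short-memory and fractional noise (Hall and Hart, 1990; Johnstone and Silverman, 1997; Feng and Beran, 2013). Yang (2001) allows general Gaussian dependence, but with a random design independent of the errors. Donoho (1994) reduces the pointwise risk under any covariance to a modulus of continuity. That reduction does not give the size of the modulus, nor does it say whether a local smoother attains it.

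For functional data, Hart and Wehrly (1986) study kernel smoothing of the average curve. Benhenni and Degras (2011) treat local polynomials and derivatives, for covariances that are continuously differentiable off the diagonal. For $\nu\ge1$, their variance is asymptotically a multiple of $\alpha(x)/(nh^{2\nu-1})$, where $h$ is the bandwidth and
$$\alpha(x)=\rho^{(0,1)}(x,x^-)-\rho^{(0,1)}(x,x^+).$$
No other feature of $\rho$ appears. Minimax rates for the mean are given by Cai and Yuan (2011) and by Berger, Hermann and Holzmann (2023). The closest work to ours is that of Berger and Holzmann (2025), who obtain near-optimal rates for derivatives.

These minimax bounds take the worst case over a class of error processes. They show that some covariance makes the problem hard. To our knowledge, it has not been determined when local smoothing is optimal *for the covariance that generated the data*. We study this question for Gaussian curves, a Hölder mean and interior points.

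First, on an equidistant grid and with a bounded noise-to-signal ratio, we give the pointwise and uniform minimax risks under every stationary covariance, up to constants that do not depend on it. (For the pointwise risk with $\nu=0$, this is also up to the interpolation error.) A local polynomial estimator with a band-limited kernel attains these risks. Its bandwidth can be chosen from the data when the Hölder ball is known. Compactly supported kernels do not attain them uniformly.

Second, we consider derivatives of a mean of smoothness $s\ge2$ under nonstationary covariances with $\alpha>0$. The local polynomial rate is minimax if the gradient of $\rho$ is Lipschitz on each side of the diagonal. This is essentially the smoothness condition of Sacks and Ylvisaker (1966). We show that no Hölder condition of lower order suffices. Under such conditions, $\alpha(x)$ determines the variance of local smoothers but not the difficulty of the problem.

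Third, in the same setting and with measurement noise, we determine how large the pointwise loss can be, and on which grids pointwise or integrated optimality fails.

Section 2 introduces the model and the estimators. The results are stated in Section 3, illustrated in Section 4 and discussed in Section 5. The Appendix contains the proofs.

## 2. Local polynomial regression and minimax risk

We observe
$$Y_{ij}=m(x_j)+\varepsilon_i(x_j)+\sigma\eta_{ij},\qquad i=1,\dots,n,\quad j=0,\dots,N.\tag{1}$$
The $\varepsilon_i$ are independent centered Gaussian processes with covariance $\rho$. The $\eta_{ij}$ are independent standard normal variables, independent of the $\varepsilon_i$, and $\sigma\ge0$. The design satisfies $\int_0^{x_j}f=j/N$ for a continuous positive density $f$ on $[0,1]$. The case $\sigma=0$ is the Gaussian version of the model of Benhenni and Degras (2011).

Fix $s>0$ and $L>0$. Let $p=\lceil s\rceil-1$, and let $\nu\in\{0,\dots,p\}$. The mean belongs to
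$$\Theta=\{m:[m]_s\le L\},\qquad [m]_s=\sup_{0\le y<z\le1}\frac{|m^{(p)}(y)-m^{(p)}(z)|}{|y-z|^{s-p}}.$$

Let $\bar Y_j=n^{-1}\sum_iY_{ij}$, $u_j=(x_j-y)/h$ and $\mathbf z(u)=(1,u,\dots,u^p)^\top$. The local polynomial estimator of order $p$ with kernel $K$ is $\hat m_{\nu,h}(y)=\sum_jw_j(y)\bar Y_j$, where
$$w_j(y)=\frac{\nu!\,\mathbf e_\nu^\top\mathbf S_N^{-1}\mathbf z(u_j)K(u_j)}{Nh^{\nu+1}},\qquad \mathbf S_N=\frac1{Nh}\sum_{j=0}^N\mathbf z(u_j)\mathbf z(u_j)^\top K(u_j),\tag{2}$$
and $\mathbf e_0,\dots,\mathbf e_p$ is the canonical basis. We abbreviate this to $\hat m_{\nu,h}=\mathcal S_h\bar Y$. The weights are exact on polynomials of degree $p$.

Call $K$ *compact* if it is a Lipschitz symmetric density with support $[-1,1]$. For such a kernel and $C_K/N\le h\le1$, the usual Riemann sum argument gives
$$|w_j(y)|\le C(Nh^{\nu+1})^{-1}\mathbf 1\{|x_j-y|\le h\}.\tag{3}$$

Fix a compact interval $J\subset(0,1)$ of positive length and a point $x\in J$. We use the pointwise, uniform and integrated losses
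$$|g|_{\rm pt}=|g(x)|,\qquad |g|_{\sup}=\sup_J|g|,\qquad |g|_{\rm int}=\Big(\int_Jg^2\Big)^{1/2}.$$
For any one of them, written $|\cdot|_\bullet$, put
$$R_\bullet(T)=\sup_{m\in\Theta}\big(\mathbb E|T-m^{(\nu)}|_\bullet^2\big)^{1/2},\qquad R^*_\bullet=\inf_TR_\bullet(T).$$
The infimum is over all estimators, and they may use $\rho$ and $\sigma$. No supremum is taken over covariances.

## 3. Minimax study

### 3.1. Stationary errors

We use three assumptions.

**(A1)** $K$ is a continuous symmetric density with $K(u)=O(|u|^{-s-2p-3})$, and its Fourier transform vanishes outside $[-1,1]$.

**(A2)** The design is $x_j=j/N$. The errors $\varepsilon_1(x_j)+\sigma\eta_{1j}$ form a stretch of a centered Gaussian sequence indexed by $\mathbb Z$. This sequence is stationary or, if $\nu\ge1$, has stationary increments.

**(A3)** $\max_j\operatorname{Var}(\bar Y_j)\le BL^2$ for a constant $B$.

An example of (A1) is $K(u)\propto\{u^{-1}\sin(u/2k)\}^{2k}$ with $2k\ge s+2p+3$. Band-limited kernels have a long history in density estimation (Ibragimov and Khasminskii, 1981). The law in (A2) may depend on $n$ and $N$ in any way.

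Under (A2), the averaged errors are the values at the points $j/N$ of a smooth Gaussian process $\zeta$ on $\mathbb R$. Either $\zeta$ or $\zeta'$ is stationary, with spectrum in $[-\pi N,\pi N]$. To obtain $\zeta$, use the spectral representation of the sequence or of its increments, and split any atom at the end frequency evenly between $\pm\pi N$. Write $\zeta^{(\nu)}(y)=\int e^{i\omega y}Z(d\omega)$ and define
$$\xi_t(y)=\int_{|\omega|\le t}e^{i\omega y}Z(d\omega),\qquad \Phi_\bullet(t)=\big(\mathbb E|\xi_t|_\bullet^2\big)^{1/2}.$$
For instance, if the errors of one curve are stationary with spectral measure $F_N$ on $[-\pi N,\pi N]$, then
$$\Phi_{\rm pt}(t)^2=\frac1n\int_{|\omega|\le t}\omega^{2\nu}F_N(d\omega).$$
Let $\mathcal H$ be the set of integer powers of $2$ in $[1/N,1]$, and put
$$b_h=Lh^{s-\nu},\qquad \Psi_\bullet=\min_{h\in\mathcal H}\{b_h+\Phi_\bullet(1/h)\}.$$

To select the bandwidth, let $Y_i=(Y_{ij})_j$ and form
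$$G_i=\frac{Y_1+\dots+Y_i-iY_{i+1}}{\sqrt{ni(i+1)}},\qquad \hat\tau_h^2=\frac1{n-1}\sum_{i=1}^{n-1}|\mathcal S_hG_i|_\bullet^2.$$
Let $\hat h$ be the smallest $h\in\mathcal H$ with $\hat\tau_h\le b_h$, or $\hat h=1$ if there is none.

**Theorem 1.** *Assume (A1)–(A3), and let the loss be pointwise or uniform. There are constants $C$ and $N_0$, depending only on $s,K,B,J$, such that for all $n\ge1$ and $N\ge N_0$,*
$$C^{-1}\Psi_\bullet\le R_\bullet^*\le\min_{h\in\mathcal H}R_\bullet(\hat m_{\nu,h})\le C\Psi_\bullet.$$
*For the pointwise loss with $\nu=0$, the first inequality is replaced by $C^{-1}\Psi_{\rm pt}\le R^*_{\rm pt}+LN^{-s}$. If $n\ge3$, then also*
$$R_\bullet(\hat m_{\nu,\hat h})\le C\Psi_\bullet.$$

**Remark 1.** The spectral measure may have atoms, gaps or a singular part, and it need not follow a power law. Within (A2)–(A3), and apart from the stated exception, prewhitening and generalized least squares can therefore gain only a bounded factor. The exception is needed because $x$ may be a design point observed without error.

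The choice of kernel is usually thought to affect only constants. Here it matters more.

**Proposition 2.** *If $K$ is compact, the ratio*
$$\inf_{C_K/N\le h\le1}R_{\rm pt}(\hat m_{\nu,h})\big/R^*_{\rm pt}$$
*is unbounded over the grids and stationary errors satisfying (A2)–(A3) with $n=L=B=1$.*

### 3.2. Nonstationary errors

For $1<\beta\le2$, let $\mathcal C_\beta$ be the set of covariances with the following property.

**(A4)** $\rho$ is continuous on $[0,1]^2$. It is continuously differentiable on each of the closed triangles $\{y\le z\}$ and $\{y\ge z\}$, and on each of them its gradient is Hölder of exponent $\beta-1$. Moreover $\alpha>0$ on $[0,1]$.

Every such covariance satisfies the differentiability assumption of Benhenni and Degras (2011). In the rest of this section $s\ge2$, $\nu\ge1$, and $f$ is any continuous positive density. Constants may depend on $\rho,\sigma,f,s,L,\beta,J,x$, but not on $n\ge1$ or on $N\ge N_0$. Define
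$$h_0=\max\Big\{\frac1N,\Big(\frac{\sigma^2}{nN}\Big)^{\frac1{2s+1}}\Big\},\qquad h_1=n^{-\frac1{2s-1}},\qquad h_\beta=(nN)^{-\frac{s-\beta}{2s(s-1)}}.$$

Under (A4) we have $\mathbb E(\varepsilon(y)-\varepsilon(z))^2\le C|y-z|$. By (3) and $\sum_jw_j=0$, a compact kernel thus gives a mean squared error of order at most
$$h^{2(s-\nu)}+\frac1{nh^{2\nu-1}}+\frac{\sigma^2}{nNh^{2\nu+1}}.$$
Hence local polynomials attain, in pointwise and integrated loss, the *local rate*
$$R_{\rm loc}=\max\{h_0,h_1\}^{s-\nu}.$$

**Theorem 3.** *Let $s\ge2$ and $\nu\ge1$.*

*(i) If $\rho\in\mathcal C_2$ and $\sigma\ge0$, then $R^*_{\rm pt}\asymp R^*_{\rm int}\asymp R_{\rm loc}$.*

*(ii) If $1<\beta<2$ and $\sigma>0$, then every $\rho\in\mathcal C_\beta$ satisfies*
$$R^*_{\rm pt}\ge c\,\max\{h_0,\min(h_1,h_\beta)\}^{s-\nu}.\tag{4}$$

*(iii) If $1<\beta<2$ and $\sigma>0$, there is one covariance $\rho\in\mathcal C_\beta$ for which the two sides of (4) have the same order, for all $n$ and $N$. It has $\alpha\equiv1$, and it equals the Wiener covariance $y\wedge z$ on a neighborhood of $J\times J$.*

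**Remark 2.** Under the covariance in (iii), an estimator that uses only data close to $J$ has exactly the same law as under Wiener errors. By (i), it cannot improve on $R_{\rm loc}$. This applies to local polynomials of any order with a compact kernel and a small bandwidth. The optimal estimator reads the noise near $x$ from rapid oscillations of the curves far from $x$. It is consistent as $N\to\infty$ even when $n=1$.

**Remark 3.** Part (i) rests on a familiar idea. Under Sacks–Ylvisaker conditions, the reproducing kernel space of $\rho$ is a Sobolev space up to finitely many constraints (Ritter, Wasilkowski and Woźniakowski, 1995). Part (iii) shows that the exponent $2$ in (i) cannot be lowered.

**Remark 4.** If $\sigma>0$, $N\le n/2$ and $n$ is large, the order of $R^*_{\rm pt}$ is attained without knowing the covariance. Choose linear weights $w$ minimizing the maximal squared bias plus $w^\top\hat\Sigma w/n$, where $\hat\Sigma$ is the sample covariance matrix. With the true matrix $\Sigma$, the mean squared error would be within a factor $5/4$ of the minimax value (Donoho, 1994). Now $\hat\Sigma$ is independent of $\bar Y$, and $a\Sigma\preceq\hat\Sigma\preceq b\Sigma$, where $a$ and $b$ are the extreme eigenvalues of a normalized white Wishart matrix. Using $\hat\Sigma$ therefore costs at most the factor $\mathbb E\{\max(1,b)/\min(1,a)\}$. This factor is bounded, by the tail estimates of Chen and Dongarra (2005).

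### 3.3. Critical grid sizes

**Theorem 4.** *Let $s\ge2$, $\nu\ge1$, $\sigma>0$ and $1<\beta<2$, and let $N=N_n\to\infty$. Define*
$$\kappa_{\rm pt}=\max\Big\{2,\frac{(2s-1)\beta-s}{s-\beta}\Big\},\qquad \kappa_{\rm int}=\max\Big\{2,\frac{2\beta-2}{2-\beta}\Big\}.$$
*For the pointwise or the integrated loss, the following are equivalent:*

*(a) $\liminf_{n\to\infty}R^*_\bullet/R_{\rm loc}>0$ for every $\rho\in\mathcal C_\beta$;*

*(b) $N=O\big(n^{\kappa_\bullet/(2s-1)}\big)$.*

**Remark 5.** The exponent $\kappa=2$ marks the start of the dense regime $Nh_1^2\to\infty$, in which the variation between curves dominates $R_{\rm loc}$. Optimality can fail throughout that regime if $\beta\le3s/(2s+1)$ for the pointwise loss, and if $\beta\le3/2$ for the integrated loss.

**Remark 6.** Adding measurement noise cannot lower a minimax risk. The upper bound in Theorem 3(iii), with $h_0$ computed at $\sigma=1$, therefore also holds when $\sigma=0$. So does the implication (a)$\Rightarrow$(b) of Theorem 4. Hence $\beta=2$ is the critical smoothness in the noiseless model too.

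## 4. Examples

We first apply Theorem 1 with the pointwise loss. Suppose that $\varepsilon$ is stationary with a spectral density of order $(1+|\omega|)^{-1-2H}$, where $H>0$. Then
$$R^*_{\rm pt}+N^{-s}\asymp h_0^{s-\nu}+\begin{cases}n^{-(s-\nu)/(2s-2H)},&H<\nu,\\ \{\log(2n)/n\}^{1/2},&H=\nu,\\ n^{-1/2},&H>\nu.\end{cases}$$
For $n\ge3$, the estimator $\hat m_{\nu,\hat h}$ attains these rates without knowing $H$ or $\sigma$.

Next, let $n=1$, and let the error sequence have a spectral density of order $|\lambda|^{-2d}$ on $[-\pi,\pi]$, with $|d|<1/2$. Theorem 1 then returns the known rate $N^{-(1-2d)(s-\nu)/(2s+1-2d)}$ for fractional errors.

Table 1 illustrates Theorems 3 and 4 for the local quadratic estimation of $m'$. On dense grids, this estimator has mean squared error of order $n^{-4/5}$.

| | $\beta\le9/7$ | $\beta=3/2$ | $\beta=7/4$ | $\beta=2$ |
|---|---|---|---|---|
| Critical $N$, pointwise loss | $n^{2/5}$ | $n^{3/5}$ | $n^{23/25}$ | none |
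| Critical $N$, integrated loss | $n^{2/5}$ | $n^{2/5}$ | $n^{6/5}$ | none |
| Smallest order of $(R^*_{\rm pt})^2$ when $N\asymp n$ | $n^{-8/7}$ | $n^{-1}$ | $n^{-5/6}$ | $n^{-4/5}$ |

*Table 1. Fixed covariances in $\mathcal C_\beta$, with $s=3$, $\nu=1$ and $\sigma>0$.*

## 5. Discussion

We have compared local polynomial regression with the best estimator for the true covariance. In the settings studied, either of two properties makes it rate-optimal. One is stationarity, with no regularity at all, provided that the kernel is band-limited. The other is a Lipschitz gradient on each side of a kink. When both are absent, noise at one scale can be tied to noise at a much finer scale elsewhere, and local variance expansions do not detect this. Our covariances are constructed to show how far the effect can go. We do not claim that they are typical.

Several questions remain open. We have not found the critical grid size when $\sigma=0$, nor the smallest integrated rate beyond the critical size. Theorem 1 does not cover boundary points or unequal spacing, and its bandwidth uses $s$ and $L$. The lower bounds rely on Gaussianity.

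## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We fix $\phi\in C_c^\infty(-1,1)$ with $\phi^{(\nu)}(0)=1$ and write $\phi_h(y)=\phi((y-x)/h)$.

We use two facts about a continuous seminorm $|G|$ of a centered Gaussian element with $\mathbb E|G|^2=\tau^2>0$:
$$\mathbb E|G|^{2k}\le C_k\tau^{2k},\qquad \mathbb P(|G|\le t\tau)\le Ct\quad(t>0).\tag{5}$$
The first is the equivalence of Gaussian moments, which are also equivalent to the median (Ledoux and Talagrand, 1991, Chapter 3). The second follows from the theorem of Latała and Oleszkiewicz (1999). That theorem states that if a closed symmetric convex set $A$ and a symmetric strip $P$ have the same Gaussian measure, then $tA$ has measure at most that of $tP$ for $t\le1$. Apply it to the ball of median radius.

We also use the discretization bound
$$R_\bullet^*\ge cLN^{\nu-s},\tag{6}$$
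which holds except for the pointwise loss with $\nu=0$. To prove it, it suffices to find a function in $\Theta$ that vanishes on the design and whose $\nu$th derivative has this size. For the uniform and integrated losses, put a bump in each gap of the design. For the pointwise loss, take $h=c/N$ so that $[x-2h,x+2h]$ contains at most one design point. Subtract from $\phi_h$ its value at that point, times a smooth cutoff equal to $1$ on $[x-h,x+h]$ and supported in $[x-2h,x+2h]$. Then multiply by $cLh^s$.

### Proof of Theorem 1: lower bound

We drop the subscript $\bullet$ from $\Phi$, $\Psi$ and $R$. Since $t\mapsto\xi_t$ has independent centered increments, $\Phi$ is nondecreasing.

The spectral mass of $\zeta^{(\nu)}$ on $[-1,1]$ is at most $CL^2$. This follows from (A3), applied to $\operatorname{Var}\zeta(0)$ in the stationary case and to $\operatorname{Var}(\zeta(1)-\zeta(0))$ otherwise. Since $\sup_J\xi_1^2\le C\int_0^1(\xi_1^2+\xi_1'^2)$, we obtain $\Phi(1)\le C_0L$ for some $C_0\ge1$.

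Let $h_*$ be the smallest $h\in\mathcal H$ with $\Phi(1/h)\le C_0b_h$. For $h\in\mathcal H$ below $h_*$, we have $\Phi(1/h)\ge\Phi(2/h_*)>b_{h_*/2}$. Hence
$$\Psi\asymp b_{h_*}.\tag{7}$$
We shall prove that
$$R^*\ge c\min\{\Phi(t),Lt^{\nu-s}\}\qquad(t\ge1).\tag{8}$$
If $h_*/2\in\mathcal H$, the lower bound follows from (7) and (8) with $t=2/h_*$. Otherwise $h_*<2/N$, and it follows from (6), or from the added term $LN^{-s}$.

To prove (8), assume $\Phi(t)>0$. Let $\zeta_*$ be the conditional expectation of $\zeta$ given $\xi_t(x)$ for the pointwise loss, and given the whole process $\xi_t$ for the uniform loss. In both cases $\zeta-\zeta_*$ is independent of $\zeta_*$, and $|\zeta_*^{(\nu)}|_\bullet=|\xi_t|_\bullet$. We claim that
$$\mathbb E\sup_{[0,1]}|\zeta_*^{(\nu+k)}|\le C_kt^k\Phi(t),\qquad k\ge0.\tag{9}$$

In the pointwise case, $\zeta_*^{(\nu)}(y)=\xi_t(x)c_t(y-x)$, where $c_t$ is the correlation function of $\xi_t$. It is the Fourier transform of a probability measure on $[-t,t]$, so $|c_t^{(k)}|\le t^k$ everywhere. This gives (9).

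In the uniform case, $\zeta_*^{(\nu)}=\xi_t$. Take a Schwartz function $\varphi$ whose Fourier transform is $1$ on $[-1,1]$. Then
$$\xi_t^{(k)}(y)=t^k\int\varphi^{(k)}(u)\,\xi_t(y-u/t)\,du.$$
Now (9) follows from stationarity, on covering $[0,1]$ by finitely many translates of $J$.

For any smooth $g$, we have $[g]_s\le2t^{s-p}\|g^{(p)}\|_\infty+t^{s-p-1}\|g^{(p+1)}\|_\infty$. Thus $\mathbb E[\zeta_*]_s\le Ct^{s-\nu}\Phi(t)$. Let $m$ be $\lambda$ times an independent copy of $\zeta_*$, where
$$\lambda=\min\{1,cLt^{\nu-s}/\Phi(t)\}.$$
For small $c$, Markov's inequality gives $\mathbb P(m\notin\Theta)\le1/4$.

The sufficient statistic $\bar Y$ is obtained from $m+\zeta_*$ by adding independent noise. Given $m+\zeta_*$, the function $m$ is a shift of a process distributed as $\lambda(1+\lambda^2)^{-1/2}\zeta_*$. By Anderson's inequality and (5), every estimator $T$ satisfies
$$\mathbb P\big(|T-m^{(\nu)}|_\bullet\le c\lambda\Phi(t)\big)\le1/4.$$
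So, with probability at least $1/2$, $m$ lies in $\Theta$ and the error exceeds $c\lambda\Phi(t)$. This proves (8). $\square$

### Proof of Theorem 1: upper bound

Let $h\in\mathcal H$ and $y\in J$. We first fit the polynomial on the whole lattice $x_j=j/N$, $j\in\mathbb Z$. By (A1), $Nh\ge1$ and Poisson summation, the matrix in (2) is then exactly $\mathbf S=\int\mathbf z\mathbf z^\top K$. The weights are
$$w_j^\infty=(Nh^{\nu+1})^{-1}K^*(u_j),\qquad K^*=\nu!\,\mathbf e_\nu^\top\mathbf S^{-1}\mathbf zK.$$
The function $K^*$ has the parity of $\nu$, and its moments of order below $\nu$ vanish. Hence $\int K^*(u)e^{i\omega u}du=(i\omega)^\nu\chi(\omega)$, where $\chi$ is even, of class $C^1$ and supported in $[-1,1]$. Poisson summation gives
$$\sum_jw_j^\infty e^{i\omega x_j}=(i\omega)^\nu\chi(h\omega)e^{i\omega y},\qquad|\omega|\le\pi N.$$
Therefore
$$\sum_jw_j^\infty\zeta(x_j)=\int\chi(h\omega)e^{i\omega y}Z(d\omega)=-\int_0^1\chi'(u)\,\xi_{u/h}(y)\,du.$$
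For stationary increments, the first equality also uses $\sum_jw_j^\infty=0$. By Minkowski's inequality, the root mean square loss of this process is at most $C\Phi(1/h)$.

We now restrict the fit to $[0,1]$. The omitted points are at a positive distance from $J$, so the decay of $K$ gives $\|\mathbf S_N-\mathbf S\|\le Ch^{s+2}$. Hence $\mathbf S_N^{-1}$ is bounded for small $h$. For the other bandwidths it is bounded once $N\ge N_0$. Indeed, $\mathbf S_N$ then converges uniformly to the integral of $\mathbf z\mathbf z^\top K$ over an interval, and $K$ is analytic, nonnegative and not identically zero.

Put $w_j=0$ for $x_j\notin[0,1]$. These estimates and the decay of $K$ give
$$\sup_{y\in J}|w_j(y)-w_j^\infty(y)|\le CN^{-1}h^{s-\nu+1}(1+|x_j|)^{-3},\qquad j\in\mathbb Z.$$
By (A2) and (A3), $\mathbb E\zeta(x_j)^2\le CL^2(1+|x_j|)^2$. Hence the stochastic error $\tau_h^2=\mathbb E|\mathcal S_h\zeta|_\bullet^2$ satisfies
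$$\tau_h\le C\Phi(1/h)+Chb_h.\tag{10}$$
Polynomials are reproduced, so the bias is at most $CL\sum_j|w_j||x_j-y|^s\le Cb_h$. Taking $h=h_*$ and using (7) proves the upper bound. $\square$

### Proof of Theorem 1: selected bandwidth

The $G_i$ are independent copies of the averaged error, and they are independent of $\bar Y$. Therefore
$$R(\hat m_{\nu,\hat h})^2\le C\sum_{h\in\mathcal H}(b_h^2+\tau_h^2)\,\mathbb P(\hat h=h).\tag{11}$$

Suppose $\tau_h>0$ and $\hat\tau_h^2\le t\tau_h^2$. Then more than half of the $n-1\ge2$ variables $|\mathcal S_hG_i|_\bullet^2$ are at most $2t\tau_h^2$. So in at least a quarter of all pairs, both variables are that small. Markov's inequality and (5) give $\mathbb P(\hat\tau_h^2\le t\tau_h^2)\le Ct$. Thus each term of (11) with $h<h_*$ is at most $Cb_h^2$, and these terms sum to at most $Cb_{h_*}^2$.

For $h\ge h_*$, (10) gives $\tau_h\le C(b_{h_*}+hb_h)\le Cb_h$. This settles the term $h=h_*$. For $h>h_*$, let $h'$ be the largest element of $\mathcal H$ not exceeding $\sqrt{hh_*}$. Then $h_*\le h'<h$, and
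$$\tau_{h'}^2/b_{h'}^2\le C\{(h_*/h)^{s-\nu}+hh_*\}\le C(h_*/h)^{\gamma},\qquad\gamma=\min(1,s-\nu).$$
The event $\hat h=h$ implies $\hat\tau_{h'}>b_{h'}$. By the moment bound in (5), its probability is at most $C_k(h_*/h)^{k\gamma}$ for every $k$. Choose $k\gamma>2(s-\nu)$. The remaining terms of (11) then sum to at most $Cb_{h_*}^2$, and (7) completes the proof. $\square$

### Proof of Proposition 2

Let $t\le N$ be a large power of $2$. Take the uniform probability measure on $\{t\le|\omega|\le2t\}$ as spectral measure. Then $\Phi(t)=0$, so $R^*_{\rm pt}\le Ct^{\nu-s}$ by Theorem 1. Fix a large number $\Lambda$.

Suppose $h\ge\Lambda/t$. Take $m=c(\epsilon h)^s\phi_{\epsilon h}$, where $\epsilon$ is small and does not depend on $\Lambda$. By (3), the mean of the estimator is at most half of $m^{(\nu)}(x)$. The bias is therefore at least $c\Lambda^{s-\nu}t^{\nu-s}$.

Suppose $h<\Lambda/t$. The entire function $P(z)=t^{-\nu}\sum_jw_je^{itz(x_j-x)}$ satisfies
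$$|P(z)|\le C|z|^\nu e^{\Lambda|z|},\qquad|P^{(\nu)}(0)|=\nu!.$$
By Montel's theorem these conditions define a compact family, and none of its members vanishes identically on $[1,2]$. Hence the variance $t^{2\nu}\int_1^2|P|^2$ is at least a constant $c_\Lambda>0$.

Let $t\to\infty$ and then $\Lambda\to\infty$. $\square$

### Proof of Theorems 3 and 4: pointwise lower bounds

Let $X$ be centered and jointly Gaussian with $\varepsilon$, and suppose that $g(y)=\operatorname{Cov}(X,\varepsilon(y))+d(y)$. Shift $\varepsilon$ by the first term and the measurement noise by the second. The Cameron–Martin formula then bounds the Kullback–Leibler divergence:
$$\mathrm{KL}(\mathbb P_{m+g},\mathbb P_m)\le\frac n2\Big\{\operatorname{Var}X+\sigma^{-2}\sum_jd(x_j)^2\Big\}.\tag{12}$$
The last term is absent if $d=0$. By the two-point method, $R^*_{\rm pt}\ge c|g^{(\nu)}(x)|$ whenever $g\in\Theta$ and (12) is bounded.

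With $X=0$, the usual bump constructions for independent errors (Tsybakov, 2009, Chapter 2) apply. Together with (6) they give, for every covariance,
$$\min(R^*_{\rm pt},R^*_{\rm int})\ge ch_0^{s-\nu}.\tag{13}$$

For $\rho\in\mathcal C_\beta$, put $a(y)=\int_0^y\alpha$ and write
$$\rho(y,z)=a(y\wedge z)+r(y,z).\tag{14}$$
The gradients of $\rho$ and of $a(y\wedge z)$ have the same jump across the diagonal. Hence $r\in C^\beta([0,1]^2)$, by which we mean that its gradient is Hölder of exponent $\beta-1$.

For $q\in C^\beta[0,1]$, let $q_\delta$ be obtained by extending $q$ and convolving with an even smooth kernel of width $\delta$. Up to a constant times $\|q\|_{C^\beta}$,
$$\|q-q_\delta\|_\infty\lesssim\delta^\beta,\quad\|q'-q_\delta'\|_\infty\lesssim\delta^{\beta-1},\quad\|q_\delta^{(k)}\|_\infty\lesssim\delta^{\beta-k}\ (k\ge2),\quad[q_\delta]_s\lesssim\delta^{\beta-s}.\tag{15}$$

*Case $\beta=2$.* The integrals $\int u\,d\varepsilon$, for $u\in L^2[0,1]$, have a covariance operator $\Gamma$. It is multiplication by $\alpha$ plus the integral operator with bounded kernel $\partial_y\partial_zr$, which is compact. So the spectral subspace of $\Gamma$ for $[0,\frac12\min\alpha]$ has a finite orthonormal basis $e_1,\dots,e_k$.

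Choose smooth functions $g_i$ with $\int g_i'e_l=\mathbf 1\{i=l\}$, and put
$$g=\phi_h-\sum_ig_i\int\phi_h'e_i.$$
The coefficients $\int\phi_h'e_i$ are $O(h^{-1/2})$. For small $h$ we thus have
$$g^{(\nu)}(x)\ge h^{-\nu}/2,\qquad[g]_s\le Ch^{-s},\qquad\|g'\|_2^2\le C/h.$$
Since $g'$ is orthogonal to the $e_i$, it equals $\Gamma u$ for some $u$ with $\|u\|_2\le C\|g'\|_2$. Let $X=\int u\,d\varepsilon$. Then $\operatorname{Var}X\le C/h$, and $\operatorname{Cov}(X,\varepsilon(\cdot))$ differs from $g$ by a constant. Apply (12) to $ch^s\operatorname{Cov}(X,\varepsilon(\cdot))$ with $h=ch_1$. This gives $R^*_{\rm pt}\ge ch_1^{s-\nu}$. With (13), it proves the pointwise part of Theorem 3(i).

*Case $\beta<2$.* Let $X=-\int\phi_h''\varepsilon$. Since $\int\phi_h''=0$ and $\|\phi_h''\|_1\le C/h$, the bound on the increments of $\varepsilon$ gives $\operatorname{Var}X\le C/h$. By (14), $\operatorname{Cov}(X,\varepsilon(y))=\alpha(x)\phi_h(y)+q(y)$, where
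$$q(y)=\int_0^y(\alpha-\alpha(x))\phi_h'-\int\phi_h''(z)r(y,z)\,dz.$$
Each of the two terms has $C^\beta$ norm at most $C/h$. Using $\int\phi_h''=0$ again, we also get $|q'(x)|\le Ch^{\beta-2}$.

Put $\theta=(s-\beta)/(s-1)\in(0,1)$, and define $\delta$ by
$$h=\delta^\theta,\qquad\text{that is,}\qquad h^{s-1}=\delta^{s-\beta}.\tag{16}$$
Let $g=\alpha(x)\phi_h+q_\delta$. By (15) and (16), $[g]_s\le Ch^{-s}$. Moreover
$$|q_\delta'(x)|\le Ch^{\beta-2},\qquad|q_\delta^{(\nu)}(x)|\le Ch^{-\nu}(\delta/h)^{s-\nu}\quad(\nu\ge2).$$
So $g^{(\nu)}(x)\ge ch^{-\nu}$ for small $h$.

The function $g$ differs from $\operatorname{Cov}(X,\varepsilon(\cdot))$ by at most $C\delta^\beta/h$. For $ch^sg$, the bound (12) is therefore at most
$$C\big(nh^{2s-1}+nNh^{2s-2}\delta^{2\beta}\big)=C\big(nh^{2s-1}+nN\delta^{2s}\big).$$
This is bounded for $h=c\min(h_1,h_\beta)$. With (13), it proves (4). $\square$

### Proof of Theorems 3 and 4: integrated lower bounds

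Let $3/2\le\beta<2$ and $\mu=(2\beta-2)/(2-\beta)$, and assume $N\le Ch_1^{-\mu}$. Take $h=ch_1$. Let $\phi_1,\dots,\phi_M$ be translates of $\phi_h$ with disjoint supports in $J$, where $M\asymp1/h$. For $u\in\mathbb R^M$, write $g_u=\sum_ku_k\phi_k$.

We first find a subspace $E\subset\mathbb R^M$ of dimension at least $M/2$ such that
$$\mathrm{KL}(\mathbb P_{m+h^sg_u},\mathbb P_m)\le C|u|^2\qquad(u\in E).\tag{17}$$

Put $\delta=C_1h^{1/(4-2\beta)}$, where $C_1$ is large. The constant in $h=ch_1$ is chosen afterwards, so that $\delta$ is small and $M$ is large. Mollify $a$, and mollify $r$ in its first variable. This gives
$$\rho_\delta(y,z)=a_\delta(y\wedge z)+r_\delta(y,z),\qquad D=\rho-\rho_\delta,\qquad\|D\|_\infty\le C\delta^\beta.$$
We identify kernels with their integral operators. For $w\in L^2$,
$$(\rho_\delta w)''(y)=-a_\delta'(y)w(y)+a_\delta''(y)\int_y^1w+\int\partial_y^2r_\delta(y,z)w(z)\,dz.$$
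Since $a_\delta'\ge c$, we may write this as $-a_\delta'(\mathrm{Id}+Q)w$. By (15), the kernel of $Q$ is bounded by $C\delta^{\beta-2}$.

An operator with Hilbert–Schmidt norm $A$ has norm at most $A/\sqrt k$ on a subspace of codimension at most $k$. Apply this with $k=\lfloor M/10\rfloor$ to $Q$, to $D$, and to $w\mapsto N^{-1/2}(Dw(x_j))_j$. For large $C_1$, we obtain a closed subspace $F\subset L^2$, of codimension at most $3k+2$, on which
$$\|Qw\|_2\le\tfrac12\|w\|_2,\qquad\|Dw\|_2^2+\frac1N\sum_jDw(x_j)^2\le Ch\delta^{2\beta}\|w\|_2^2,\qquad\rho_\delta w(0)=(\rho_\delta w)'(0)=0.$$

The operator $a_\delta'(\mathrm{Id}+Q)$ is Fredholm of index zero and is injective on $F$. So the image of $F$ has the same codimension as $F$. Let $E$ be the set of $u$ for which $g_u''$ lies in this image. Then $\dim E\ge M/2$. For each $u\in E$ there is $w\in F$ with
$$\rho_\delta w=g_u,\qquad\|w\|_2\le C\|g_u''\|_2\le Ch^{-3/2}|u|.$$

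Put $X=\int w\varepsilon$, so that $g_u=\operatorname{Cov}(X,\varepsilon(\cdot))-Dw$. We have $\delta^{2\beta}\asymp h^{1+\mu}\le h^3$. Therefore
$$\operatorname{Var}X=\int wg_u+\int w\,Dw\le C(h^{-1}+\delta^\beta h^{-5/2})|u|^2\le Ch^{-1}|u|^2,$$
$$\sum_jDw(x_j)^2\le CNh^{\mu-1}|u|^2\le Ch^{-1}|u|^2.$$
Now (12) gives (17).

If $\beta=2$, the same argument applies without mollification. Then $Q$ is a fixed Hilbert–Schmidt operator and $D=0$. So (17) holds for all $N$ and all $\sigma\ge0$.

Let $\vartheta$ be uniform on $[-1,1]^M$, and let $m=ch^sg_\vartheta\in\Theta$. Denote by $\vartheta_E$ and $\vartheta_\perp$ the projections of $\vartheta$ on $E$ and $E^\perp$. The vector $\vartheta$ has differential entropy $M\log2$. The vector $\vartheta_\perp$ has covariance $\mathrm{Id}/3$, and hence entropy at most $CM$. So the entropy of $\vartheta_E$ given $\vartheta_\perp$ is at least $-CM$.

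By (17), the mutual information between $\vartheta_E$ and the data, given $\vartheta_\perp$, is at most $CM$. The entropy of $\vartheta_E$ given both $\vartheta_\perp$ and the data is thus still at least $-CM$. Gaussian laws maximize entropy for a given second moment, and $\dim E\ge M/2$. Hence every estimator satisfies $\mathbb E|\hat\vartheta-\vartheta|^2\ge cM$.

Projecting an estimator of $m^{(\nu)}$ on the orthogonal functions $\phi_k^{(\nu)}$ now gives $R^*_{\rm int}\ge ch_1^{s-\nu}$. With (13), this completes Theorem 3(i). It also proves (b)$\Rightarrow$(a) in Theorem 4 for the integrated loss when $\beta\ge3/2$. When $\beta<3/2$, condition (b) gives $h_1\le Ch_0$, and (13) suffices. $\square$

### Proof of Theorems 3 and 4: tools for the constructions

*Carriers.* Fix a compact interval $I\subset(0,1)$ of positive length, disjoint from $J$. Take a compactly supported orthonormal wavelet basis of class $C^{p+2}$ with at least $p+1$ vanishing moments (Daubechies, 1992).

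For $\delta=2^{-l}$, a *carrier* of scale $\delta$ is a unit-norm combination $v$ of the level-$l$ wavelets supported in $I$, with coefficients $O(\delta^{1/2})$. Its primitive $V(y)=\int_0^yv$ is supported in $I$. For orthonormal carriers $v_k$ of scale $\delta$ and for $m\in\Theta$,
$$\|V_k^{(i)}\|_\infty\le C\delta^{1-i}\quad(i\le2),\qquad\sum_k\Big(\int v_km'\Big)^2\le C\delta^{2s-2}.\tag{18}$$
The second bound holds because the $O(1/\delta)$ wavelet coefficients of $m'$ involved are $O(\delta^{s-1/2})$.

*Smoothness.* Let $1<\beta<2$, and let $r_l$ be functions on $[0,1]^2$. Suppose that their partial derivatives of order $i$ satisfy
$$\|\partial^ir_l\|_\infty\le C2^{-l(\beta-i)},\qquad i=0,1,2.\tag{19}$$
Then $\sum_lr_l\in C^\beta$. Indeed, over a distance $t$ its gradient changes by at most $C\sum_l\min\{2^{-l(\beta-1)},t2^{l(2-\beta)}\}\le Ct^{\beta-1}$. A covariance of the form $y\wedge z+\sum_lr_l$ thus belongs to $\mathcal C_\beta$ and has $\alpha\equiv1$.

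*Interpolation.* On each gap of the design, interpolate $\bar Y$ by the polynomial of degree $p$ through $p+1$ neighboring points. Write the resulting function as $\hat Y=m+\bar\varepsilon+\Delta_0+\Delta_1$, where $\Delta_0$ is the interpolation error of $m$. Under (A4),
$$\|\Delta_0\|_\infty\le CN^{-s},\qquad\mathbb E\Big(\int w\Delta_1\Big)^2\le\frac{C\|w\|_2^2}{nN}\quad(w\in L^2).\tag{20}$$
For the second bound, note first that the interpolation error of $\bar\varepsilon$ has pointwise variance at most $C/(nN)$. The measurement noise contributes $n^{-1}\sigma^2\sum_j(\int w\ell_j)^2$. Here the cardinal functions $\ell_j$ are bounded, and their supports have length $O(1/N)$ and bounded overlap.

Below, $W$ is a Wiener process and $W(u)=\int u\,dW$.

### Proof of Theorems 3 and 4: pointwise construction

Choose $K_0\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,p$. For $l\ge l_0$, put
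$$\delta_l=2^{-l},\qquad t_l=\delta_l^\theta,\qquad\lambda_l=\delta_l^{\beta-1}t_l^{-1/2},\qquad u_l(y)=(-1)^{\nu-1}t_l^{-1/2}K_0^{(\nu-1)}\Big(\frac{y-x}{t_l}\Big).$$
Take $l_0$ so large that every $u_l$ is supported in $(0,1)\setminus I$. Let $U_l(y)=\int_0^yu_l$. Let $v_l$ be the normalized sum of the level-$l$ wavelets supported in $I$. Define
$$\varepsilon=W+\sum_{l\ge l_0}V_l\,\{\lambda_lW(u_l)-W(v_l)\}.$$
The series converges in mean square, uniformly on $[0,1]$, because $\sum_l\delta_l(1+\lambda_l)<\infty$. We have $\varepsilon=W$ outside $I$.

The $v_l$ are orthonormal, and they are orthogonal to every $u_k$. Hence
$$\rho-y\wedge z=-\sum_lV_l\otimes V_l+\sum_l\lambda_l(U_l\otimes V_l+V_l\otimes U_l)+\sum_{k,l}\lambda_k\lambda_l\Big(\int u_ku_l\Big)V_k\otimes V_l.$$

We check (19) for each sum. For the first, it follows from (18) and $\beta<2$. For the second, it follows from $\|U_l^{(i)}\|_\infty\le Ct_l^{1/2-i}$, from $t_l\ge\delta_l$, and from $\lambda_lt_l^{1/2}\delta_l=\delta_l^\beta$. For the third, group the terms by their larger index $l$, and use $|\int u_ku_l|\le C(t_l/t_k)^{1/2}$ for $k\le l$. The derivatives of order $i$ of this group are at most
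$$C\delta_l^{\beta-i}\sum_{k\le l}\delta_k^\beta/t_k\le C\delta_l^{\beta-i},$$
since $\beta>\theta$. Thus $\rho\in\mathcal C_\beta$ and $\alpha\equiv1$.

By construction, $-\int v_l'\varepsilon=\lambda_lW(u_l)=-\lambda_l\int u_l'\varepsilon$. Write $h=t_l$ and $\delta=\delta_l$, which satisfy (16), and put
$$w=-h^{1/2-\nu}(u_l-v_l/\lambda_l)'.$$
Then $\int w\varepsilon=0$ almost surely. We estimate $m^{(\nu)}(x)$ by $T=\int w\hat Y$.

The quantity $h^{1/2-\nu}\int u_lm'$ is the average of $m^{(\nu)}$ around $x$ with kernel $K_0$ and bandwidth $h$. By (18) and (16),
$$\Big|\int wm-m^{(\nu)}(x)\Big|\le Ch^{s-\nu}+Ch^{1-\nu}\delta^{s-\beta}\le Ch^{s-\nu}.$$
In the same way,
$$\|w\|_1\le Ch^{s-\nu}\delta^{-s},\qquad\|w\|_2^2\le Ch^{2(s-\nu)}(h^{-2s-1}+\delta^{-2s}).$$
So (20) gives
$$R_{\rm pt}(T)^2\le Ch^{2(s-\nu)}\Big\{1+\frac1{(N\delta)^{2s}}+\frac1{nNh^{2s+1}}+\frac1{nN\delta^{2s}}\Big\}.\tag{21}$$

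If $h_1\le\max(h_0,h_\beta)$, local polynomials already attain the order in (4). Otherwise $N>n^{1/(2s-1)}$, and we choose $l$ with $t_l\asymp\max(h_0,h_\beta)$. Then $\delta\ge c(nN)^{-1/(2s)}\ge c/N$, and the braces in (21) are bounded. This proves Theorem 3(iii).

By Theorem 3(ii) and (iii), statement (a) of Theorem 4 holds for the pointwise loss exactly when $h_1=O(\max(h_0,h_\beta))$. Solving for $N$ gives (b) with the exponent $\kappa_{\rm pt}$. $\square$

### Proof of Theorem 4: integrated construction

It remains to show that (a) fails for the integrated loss when (b) fails. For $\beta<3/2$ we have $\mathcal C_{3/2}\subset\mathcal C_\beta$, with the same value of $\kappa_{\rm int}$. So we may assume $\beta\ge3/2$, in which case $\kappa_{\rm int}=\mu$.

Pass to a subsequence along which $Nh_1^\mu\to\infty$ and $j_n=\lfloor\log_2(1/h_1)\rfloor$ is strictly increasing. Choose integers $q_j\to\infty$ with $q_{j+1}-q_j\in\{0,1\}$, growing so slowly that
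$$2^{-4q_{j_n}}Nh_1^\mu\to\infty.\tag{22}$$
For each sufficiently large level $j$, put
$$h=2^{-j},\qquad\delta=2^{-\lceil j/(4-2\beta)\rceil-q_j},\qquad\lambda_j=\delta^{\beta-1}h^{-1/2}\le1.$$
Distinct levels give distinct scales $\delta$, and $\delta=o(h)$.

Let $u_{jk}$ be the level-$j$ wavelets whose supports meet $J$. For large $j$, these supports lie in $(0,1)\setminus I$. Let $M\asymp1/h$ be a power of $4$ that is at least their number. Put $Z_{jk}=W(u_{jk})$ and $U_{jk}(y)=\int_0^yu_{jk}$. Complete the list to $M$ indices with new independent standard normal variables $Z_{jk}$, for which $U_{jk}=0$.

We now need $M$ carriers at one scale. Removing the noise from all of them would change the covariance too much. We compensate by adding noise along $M$ further carriers, chosen so that the two changes nearly cancel.

Let $\mathbf H$ be an orthogonal $4\times4$ matrix with entries $\pm1/2$, and let $\tilde{\mathbf H}$ be $\mathbf H$ with its last row negated. Then $\mathbf H^\top\tilde{\mathbf H}$ also has entries $\pm1/2$. Tensor powers give orthogonal $M\times M$ matrices $\mathbf A$ and $\tilde{\mathbf A}$ such that all entries of $\mathbf A$, $\tilde{\mathbf A}$ and $\mathbf A^\top\tilde{\mathbf A}$ are $\pm M^{-1/2}$. This is a standard pair of unbiased Hadamard matrices.

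From the wavelets of scale $\delta$ supported in $I$, form $2M$ disjoint groups of equal size, of order $1/(M\delta)$. Let $\mathbf g$ and $\tilde{\mathbf g}$ be the vectors of the normalized sums over the first $M$ and the last $M$ groups. The functions
$$v_{jk}=\frac{(\mathbf A\mathbf g+\tilde{\mathbf A}\tilde{\mathbf g})_k}{\sqrt2},\qquad\tilde v_{jk}=\frac{(\mathbf A\mathbf g-\tilde{\mathbf A}\tilde{\mathbf g})_k}{\sqrt2}$$
are $2M$ orthonormal carriers. With further independent standard normal variables $\tilde Z_{jk}$, define
$$\varepsilon=W+\sum_{j,k}\Big[V_{jk}\{\lambda_jZ_{jk}-W(v_{jk})\}+(1-\lambda_j^2)^{1/2}\,\tilde V_{jk}\tilde Z_{jk}\Big].$$
Level $j$ has variance $O(M\delta^2)$, so the series converges in mean square. Again $\varepsilon=W$ outside $I$. The contribution of level $j$ to $\rho-y\wedge z$ is
$$(1-\lambda_j^2)\sum_k(\tilde V_{jk}\otimes\tilde V_{jk}-V_{jk}\otimes V_{jk})+\lambda_j\sum_k(U_{jk}\otimes V_{jk}+V_{jk}\otimes U_{jk}).\tag{23}$$

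For the first sum, note that
$$\sum_k(\tilde v_{jk}\otimes\tilde v_{jk}-v_{jk}\otimes v_{jk})=-\sum_{a,b}(\mathbf A^\top\tilde{\mathbf A})_{ab}\,(\mathbf g_a\otimes\tilde{\mathbf g}_b+\tilde{\mathbf g}_b\otimes\mathbf g_a).$$
The coefficients of this kernel in the tensor wavelet basis are $O(M^{1/2}\delta)$. So the derivatives of order $i$ of the first sum in (23) are $O(M^{1/2}\delta^{2-i})$. This is $O(\delta^{\beta-i})$, because $\delta^{4-2\beta}\le h$. The second sum obeys the same bound, since the $U_{jk}$ have bounded overlap and $\sum_k|U_{jk}^{(i)}|\le Ch^{1/2-i}$. By (19), $\rho\in\mathcal C_\beta$.

As before, $\int(u_{jk}-v_{jk}/\lambda_j)'\varepsilon=0$. Estimate the wavelet coefficient $\int u_{jk}m'$ by
$$-\int(u_{jk}-v_{jk}/\lambda_j)'\,\hat Y.\tag{24}$$
Fix an integer $\ell$, and let $|j-j_n|\le\ell$. By (22) and $\mu\ge1/(4-2\beta)$, we have $N\delta\to\infty$. We use (18), (20) and the Bessel bound $\sum_k(\int v_{jk}'\Delta_0)^2\le C\delta^{-2}\|\Delta_0\|_2^2$, together with its analogue for the $u_{jk}$. The mean squared errors of (24), summed over $k$, are then at most
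$$\frac C{\lambda_j^2\delta^2}\Big(\delta^{2s}+\frac M{nN}\Big)\le Ch\delta^{2s-2\beta}+\frac{C\delta^{-2\beta}}{nN}\le C2^{-2q_j(s-\beta)}h^{2s-2}+\frac{C\,2^{4q_j}}{nh\cdot Nh^\mu}.$$
The last step uses $(s-\beta)/(2-\beta)\ge2s-3$, which holds for $s\ge2$ and $\beta\ge3/2$. By (22), the bound is $o(h_1^{2s-2})$, uniformly over $\Theta$.

Finally, estimate $m'$ on $J$ by a wavelet series. Use (24) at the levels $j_n-\ell\le j\le j_n+\ell$, and zero at the higher levels. For each scaling function $\varphi$ of level $j_n-\ell$ whose support meets $J$, use the uncorrected coefficient $-\int\varphi'\hat Y$. Differentiate the series $\nu-1$ times, which multiplies the $L^2$ error at level $j$ by at most $C2^{j(\nu-1)}$.

Each scaling coefficient has Wiener variance $1/n$. The errors in (20) are negligible for these coefficients, because $Nh_1^2\to\infty$. The omitted wavelet coefficients are $O(2^{-j(s-1/2)})$. Along the subsequence we therefore obtain
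$$\limsup\,R^*_{\rm int}/h_1^{s-\nu}\le C2^{-\ell(\nu-1/2)}+C2^{-\ell(s-\nu)}.$$
Neither $\rho$ nor $C$ depends on $\ell$. Letting $\ell\to\infty$ shows that (a) fails. $\square$

## References

Benhenni, K., Degras, D. (2011). Local polynomial regression based on functional data. arXiv:1107.4058.

Berger, M., Hermann, P., Holzmann, H. (2023). From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Berger, M., Holzmann, H. (2025). Smooth and rough paths in mean derivative estimation for functional data. arXiv:2503.24066.

Cai, T.T., Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.

Chen, Z., Dongarra, J.J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* 27, 603–620.

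Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* 21, 196–216.

Fan, J., Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman & Hall.

Feng, Y., Beran, J. (2013). Optimal convergence rates in non-parametric regression with fractional time series errors. *J. Time Series Anal.* 34, 30–39.

Hall, P., Hart, J.D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* 36, 339–351.

Hart, J.D., Wehrly, T.E. (1986). Kernel regression estimation using repeated measurements data. *J. Amer. Statist. Assoc.* 81, 1080–1088.

Ibragimov, I.A., Khasminskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Johnstone, I.M., Silverman, B.W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. Ser. B* 59, 319–351.

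Latała, R., Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27, 1922–1938.

Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lin, X., Carroll, R.J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Amer. Statist. Assoc.* 95, 520–534.

Ritter, K., Wasilkowski, G.W., Woźniakowski, H. (1995). Multivariate integration and approximation for random fields satisfying Sacks–Ylvisaker conditions. *Ann. Appl. Probab.* 5, 518–540.

Sacks, J., Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* 37, 66–89.

Stein, M.L. (2011). When does the screening effect hold? *Ann. Statist.* 39, 2795–2819.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Welsh, A.H., Lin, X., Carroll, R.J. (2002). Marginal longitudinal nonparametric regression: locality and efficiency of spline and kernel methods. *J. Amer. Statist. Assoc.* 97, 482–493.

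Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* 7, 633–655.
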